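\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\RLT}{\mathrm{RLT}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rank}{rank}

\title{Iterated Face Identification for Binary Programs:\\
A Comparison with Single Linear and Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Smith and Xu use rounds of linear programming to find a face of the
positive semidefinite cone that contains the lifted solutions of a binary
program in $n$ variables. We ask whether a single relaxation can replace these
rounds. The relaxation may use arbitrary extra variables, arbitrary
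inequalities valid on the cube, and an arbitrary space of multipliers for the
equations, all chosen independently of the instance. We prove that matching
$r\le cn/\log n$ rounds requires either $2^{cn}$ inequalities or
$(cn/r)^{r-1}$ multipliers. The reformulation-linearization technique (RLT)
attains the latter bound up to the constant $c$. In contrast, one semidefinite
relaxation of polynomial size, with blocks of order $n+1$, matches all rounds,
and at polynomial size blocks of order $\Omega(n/\log n)$ are necessary. For
RLT itself we find the exact degree for all $r\le cn$. This gives an optimal
linear degree separation between polynomial calculus and Sherali--Adams.
\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) relaxations of binary programs often lack a
strictly feasible point. Facial reduction repairs this by passing to a face of
the positive semidefinite cone \cite{BW}, and partial facial reduction lowers
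the cost by searching for exposing matrices in a smaller cone \cite{PP}.

Hu, Smith and Xu \cite{HSX} find a face by linear programming (LP). One round
of their method, at level $k$, computes the affine equations implied by the
linearized constraints and the bound-factor inequalities of degree $k$. These
equations define a face that retains every feasible binary point and lies in
every face exposed by a matrix of factor width $k$ from the auxiliary system.
The equations of the face are then added to the constraints, and the next
round begins.

This raises the question of what the repetition achieves. Each LP depends on
the output of the previous one, whereas lift-and-project relaxations are
written down directly from the data. Could one well-chosen relaxation of the
second kind identify a face that is as small?

We allow a broad class of candidates, called \emph{schemes}. A scheme fixes a
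linear space of functions on $\{0,1\}^n$, by which the equations of the
instance are multiplied, and a list of linear or semidefinite inequalities
valid on the cube. No bound on degrees is imposed. Fix $k$, and let $s(n,r)$
be the least dimension of the multiplier space of a linear scheme that has at
most $2^{cn}$ inequalities and matches $r$ rounds on every instance. Here
$c>0$ is a small absolute constant. Our main result is that, for large $n$,
\begin{equation}\label{eq:main}
\Bigl(\frac{cn}{r}\Bigr)^{r-1}\le s(n,r)\le\Bigl(\frac{2en}{r}\Bigr)^{r-1},
\qquad 2\le r\le \frac{cn}{\log n}.
\end{equation}
The upper bound is attained by RLT \cite{SA}. The lower bound already holds
at level two, where each round has $O(n^2)$ variables and inequalities.

\paragraph{Contributions.}
We prove (i) the bounds \eqref{eq:main}, which imply that a linear scheme
matching all rounds has size $2^{\Omega(n\log\log n/\log n)}$; (ii) that a
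semidefinite scheme of polynomial size matches all rounds, with a block order
that is optimal up to a factor $O(\log n)$; and (iii) that the least RLT degree
matching $r$ rounds at level two is exactly $r+1$, for all $2\le r\le cn$.

\paragraph{Related work.}
Hu and Xu \cite{HX} show that partial facial reduction with factor width two
can take $n$ steps, and that small factor width can miss dense equations. The
closest result to ours is due to Berkholz \cite{Ber}. He proved that
sum-of-squares simulates polynomial calculus, and gave systems with polynomial
calculus refutations of degree three that need Sherali--Adams degree
$\Omega(\sqrt n/\log n)$. For the weaker Nullstellensatz system a separation
of order $n/\log n$ is known \cite{BCIP}. Corollary~\ref{cor:pc} improves both
degree bounds, over the reals, to $\Omega(n)$. Theorem~\ref{thm:sdp} adapts
Berkholz's idea of tracking the square of each derived equation.

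Lower bounds for general extended formulations are known for LPs
\cite{FMPTW}, for blocks of fixed order \cite{FP}, and for unrestricted SDPs
\cite{LRS}, where exponential bounds appeared recently \cite{KL,BI}. They
concern optimization over a fixed feasible set. In our setting the equations
vary with the instance and may be multiplied by arbitrary functions, and a
small SDP does exist. Our proof combines Razborov's rectangle lemma
\cite{Raz92} with the rank method of \cite{Raz90,PR,dR}.

\paragraph{Organization.}
Section~\ref{sec:prel} defines the iteration and the schemes.
Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower}
the lower bound for arbitrary schemes. Section~\ref{sec:rlt} treats RLT for
linearly many rounds.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Let $\B$ be the algebra of real functions on $\{0,1\}^n$, and $\B_j$ the
subspace of functions of degree at most $j$, with $\B_{-1}=\{0\}$. We use the
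same symbols for cubes of other dimensions. For subspaces $X,X'\subseteq\B$,
the span of all products is written $XX'$. A \emph{literal} is a function
$x_i$ or $1-x_i$. A \emph{bound-factor product} of degree $j\ge0$ is a product
of literals of $j$ distinct variables. Those of degree at most $j$ span $\B_j$.

A linear functional $E\in\B^*$ is applied to matrices entrywise. For a nonempty
subset $S$ of the cube, $\av_S\in\B^*$ is the average over $S$. We write
$\mathbb S^\kappa_+$ for the positive semidefinite cone of order $\kappa$, and
$[p]=\{1,\dots,p\}$. Logarithms are binary.

\subsection{Iterated face identification}

An \emph{instance} is a subspace $G\subseteq\B_2$ whose set $P$ of common
zeros in $\{0,1\}^n$ is nonempty. Identifying an affine function with its
coefficient vector, a subspace $N\subseteq\B_1$ determines the face
\[
F(N)=\{Y\in\mathbb S^{n+1}_+ : Y\ell=0\text{ for all }\ell\in N\}.
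\]
Thus $F(N')\subseteq F(N)$ if and only if $N\subseteq N'$.

Fix a level $k\ge2$ and put $N_0=\{0\}$. For $i\ge1$, let $Q_{i-1}$ consist of
the $E\in\B^*$ that satisfy $E(1)=1$, are nonnegative on the bound-factor
products of degree at most $k$, and vanish on $G+N_{i-1}\B_1$. Define
\[
N_i=\{\ell\in\B_1:E(\ell)=0\text{ for all }E\in Q_{i-1}\}.
\]
In the moment variables $y_I=E(\prod_{j\in I}x_j)$, $|I|\le k$, this is the
iteration of \cite[Section~4.2]{HSX} applied to the Shor relaxation of $G$,
and $F(N_i)$ is the face denoted there by $F^{(i)}_{\rm aff}$. By induction,
evaluation at any point of $P$ belongs to every $Q_i$. Hence the increasing
spaces $N_i$ vanish on $P$, and they stabilize after at most $n$ rounds.

\begin{ex}[A second round is needed]\label{ex:two}
Let $n=4$, and let $G$ be spanned by $x_1-x_2$ and $x_4-x_3(x_1-x_2)$. The
average over $(1,0,1,1)$ and $(0,1,0,0)$ lies in $Q_0$ at every level, so
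$x_4\notin N_1$. However, $x_1-x_2\in N_1$, and therefore $x_4\in N_2$.
\end{ex}

\subsection{Relaxation schemes}

A \emph{scheme} $\Sigma=(\M,\mathcal C)$ consists of a subspace
$\M\subseteq\B$ of \emph{multipliers} and a finite family $\mathcal C$ of
\emph{blocks}. A block of order $\kappa$ is any map
$C:\{0,1\}^n\to\mathbb S^\kappa_+$. For an instance $G$, set
\begin{align*}
R_\Sigma(G)&=\{E\in\B^*:E(1)=1,\ E(G\M)=0,\ E(C)\succeq0\ \ (C\in\mathcal C)\},\\
N_\Sigma(G)&=\{\ell\in\B_1:E(\ell)=0\text{ for all }E\in R_\Sigma(G)\}.
\end{align*}
Only the values of $E$ on $\B_1$, on $\B_2\M$ and on the entries of the blocks
are needed as variables. The scheme \emph{matches $r$ rounds at level $k$} if
$N_r\subseteq N_\Sigma(G)$ for every instance $G$. It is \emph{linear} if all
blocks have order one.

Extra variables are covered by this definition. Suppose that a fixed system of
linear matrix inequalities is satisfied by a lifted point $\xi(x)$ for each
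binary $x$. Take the values of these matrices at $\xi(x)$ as blocks. Then
every $E\in R_\Sigma(G)$ gives a solution $E(\xi)$ of the system. The essential
restriction is that $\Sigma$ does not depend on $G$. Without it, one could run
the iteration first and output its last LP.

We write $\RLT(j,d)$ for the linear scheme with $\M=\B_j$ whose blocks are the
bound-factor products of degree at most $d$. The first round at level $k$ is
$\RLT(0,k)$. The \emph{RLT relaxation of degree $d$} is $\RLT(d-2,d)$.

Finally, we assign a weight to the blocks. A block of order one has weight $1$
and may take arbitrary nonnegative real values. A block $C$ of order
$\kappa\ge2$ has \emph{height} $h$ if $h$ is the least positive integer such
that every $C(x)$ is a positive multiple of an integer matrix $\widehat C(x)$
with entries in $[-2^h,2^h]$. Its weight is $(2\kappa^2h)^{\kappa+1}$, or
$\infty$ if no such $h$ exists. Let $\sigma(\Sigma)$ be the total weight. For a
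linear scheme this is the number of inequalities. A family of schemes has
\emph{polynomial size} if $\dim\M$ and the number, orders and heights of the
blocks are $n^{O(1)}$.

\section{Face identification via a single relaxation}\label{sec:upper}

Both upper bounds apply one round to functionals of the form $f\mapsto E(Jf)$.
These need not be normalized, so we first remove that requirement.

\begin{lem}[Unnormalized functionals]\label{lem:unnorm}
If $E\in\B^*$ is nonnegative on the bound-factor products of degree at most
$k$ and vanishes on $G+N_{i-1}\B_1$, then it vanishes on $N_i$.
\end{lem}

\begin{proof}
We have $E(1)\ge0$, and both $\av_P$ and $(E+\av_P)/(E(1)+1)$ lie in $Q_{i-1}$.
\end{proof}

The first bound follows the usual comparison of the Lov\'asz--Schrijver and
Sherali--Adams hierarchies \cite{Lau}.

\begin{prop}[Matching $r$ rounds by RLT]\label{prop:rlt}
For $r\ge1$, the scheme $\RLT(r-1,k+r-1)$ matches $r$ rounds at level $k$.
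\end{prop}

\begin{proof}
Let $E$ be feasible. We show that $E(N_i\B_{r-i})=0$ for $0\le i\le r$. The
case $i=0$ is trivial. For $i\ge1$, let $J$ be a bound-factor product of degree
at most $r-i$. The functional $f\mapsto E(Jf)$ is nonnegative on bound-factor
products of degree at most $k$. It vanishes on $G$ because $J\in\B_{r-1}$, and
on $N_{i-1}\B_1$ by induction. By Lemma~\ref{lem:unnorm} it vanishes on $N_i$.
\end{proof}

Each round uses up one degree in this proof. Semidefinite blocks restore it.
Let $\Sigma_k$ be $\RLT(1,k+1)$ together with the $2n$ blocks
\[
C_\lambda(x)=\lambda(x)\binom1x\binom1x^{T},\qquad\lambda\text{ a literal}.
\]
These blocks also occur in the hierarchy of \cite{GLV}. They have order $n+1$
and height $1$, so $\Sigma_k$ has polynomial size for fixed $k$.

\begin{thm}[Matching all rounds by one SDP]\label{thm:sdp}
The scheme $\Sigma_k$ matches any number of rounds at level $k$.
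\end{thm}

\begin{proof}
Let $E$ be feasible. We show by induction that $E(N_i\B_2)=0$. Assume this for
$i-1$, and let $\ell\in N_i$. For every literal $\lambda$, Lemma~\ref{lem:unnorm}
applies to $f\mapsto E(\lambda f)$ and gives $E(\lambda\ell)=0$. The literals
span $\B_1$, so
\[
0=E(\ell^2)=\ell^TE(C_\lambda)\ell+\ell^TE(C_{1-\lambda})\ell .
\]
Both matrices are positive semidefinite, so $E(C_\lambda)\ell=0$. That is,
$E(\lambda f\ell)=0$ for all $f\in\B_1$. The products $\lambda f$ span $\B_2$.
\end{proof}

\section{A lower bound for arbitrary schemes}\label{sec:lower}

The hard instances extend Example~\ref{ex:two}. The \emph{chain} of affine
functions $\ell_0,\dots,\ell_r$ consists of
\begin{equation}\label{eq:chain}
g_1=\ell_1,\qquad g_i=\ell_i-\ell_0\ell_{i-1}\quad(2\le i\le r).
\end{equation}
If these functions span an instance, then $\ell_i\in N_i$ for $1\le i\le r$ at
every level, by induction on $i$.

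We first construct a chain in $O(r)$ variables from which $\ell_r$ cannot be
derived with multipliers of degree $r-2$. We then embed it in $n$ variables in
many ways. A rectangle argument will make the blocks useless on a large family
of embeddings, and a rank argument will bound the number of multipliers.

\subsection{Chains of spread affine functions}

Let $A_S$ denote the submatrix of $A$ formed by the columns in $S$. Call $A$
\emph{$d$-spread} if
\[
AA^T-2A_SA_S^T\succ0\qquad\text{whenever }|S|\le d.
\]
This property is preserved under left multiplication by a matrix of full row
rank. Affine functions are $d$-spread if their linear parts are the rows of a
$d$-spread matrix.

\begin{lem}[Spread matrices]\label{lem:spread}
There is $\eta\in(0,1)$ such that, for all $p\ge1/\eta$ and
$d=\lfloor\eta p\rfloor$, some $A\in\{\pm1\}^{d\times p}$ is $d$-spread.
\end{lem}

\begin{proof}
By \cite[Theorem~5.39]{Ver}, there are absolute constants $c_1,C_1>0$ such that
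the singular values of a random $N\times d$ sign matrix, $N\ge d$, lie within
$C_1\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-c_1t^2}$. Apply
this with $t=\sqrt p/10$ to $A^T$ and to every $A_S^T$ with $|S|=d$. For small
$\eta$, the total failure probability is at most
$2(1+(e/\eta)^{\eta p})e^{-c_1p/100}<1$, and $(1+C_1)\sqrt\eta\le1/10$. Hence
some $A$ has $AA^T\succeq0.64pI$ and $A_SA_S^T\preceq0.04pI$ for all $|S|\le d$.
\end{proof}

In low degree, the leading terms of spread functions satisfy only the trivial
relations. The proof is a Bochner-type computation with the standard raising
and lowering operators of the Boolean lattice.

\begin{lem}[Relations among spread functions]\label{lem:syz}
Let $\ell_0,\dots,\ell_r$ be $d$-spread and $0\le j<d$. If $h_a\in\B_j$ and
$\sum_a\ell_ah_a\in\B_j$, then there are $\omega_{ab}=-\omega_{ba}\in\B_{j-1}$
with $h_a-\sum_b\ell_b\omega_{ab}\in\B_{j-1}$ for all $a$.
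\end{lem}

\begin{proof}
Let $A$ be the matrix of linear parts. Give $\mathcal H_j=\B_j/\B_{j-1}$ the
orthonormal basis $x_S=\prod_{i\in S}x_i$, $|S|=j$. On $\bigoplus_j\mathcal H_j$,
let $X_i$ send $x_S$ to $x_{S\cup\{i\}}$ if $i\notin S$, and to $0$ otherwise.
Multiplication by $\ell_a$ induces $T_a=\sum_iA_{ai}X_i$. For $i\ne i'$, the
operators $X_i^*$ and $X_{i'}$ commute. The operator $X_i^*X_i-X_iX_i^*$
multiplies $x_S$ by $1$ if $i\notin S$ and by $-1$ if $i\in S$. Hence
\begin{equation}\label{eq:comm}
(T_b^*T_a-T_aT_b^*)x_S=(AA^T-2A_SA_S^T)_{ab}\,x_S .
\end{equation}

Consider the space of tuples $(f_a)$ in $\mathcal H_j$ with $\sum_aT_af_a=0$.
Since the $T_a$ commute, it contains every tuple $(\sum_bT_b\omega_{ab})_a$
with $\omega_{ab}=-\omega_{ba}\in\mathcal H_{j-1}$. The lemma says that it
contains no others. So let $(f_a)$ belong to this space and be orthogonal to
all such tuples. Orthogonality means that $T_b^*f_a=T_a^*f_b$ for all $a,b$.
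Let $f(S)$ be the vector of coefficients of $x_S$ in $f_0,\dots,f_r$. By
\eqref{eq:comm},
\[
0=\Bigl\|\sum_aT_af_a\Bigr\|^2
=\sum_{a,b}\|T_a^*f_b\|^2+\sum_{|S|=j}f(S)^T(AA^T-2A_SA_S^T)f(S).
\]
Therefore every $f(S)$ is zero.
\end{proof}

This allows us to treat the $\ell_a$ as independent real variables up to
degree $d$. We can then restrict to a curve, as in classical lower bounds for
the effective Nullstellensatz (see \cite{Bro}).

\begin{lem}[Functionals for a chain]\label{lem:design}
Let $2\le r\le d$, and let $\ell_0,\dots,\ell_r$ be $d$-spread, with a nonempty
set $P_0$ of common binary zeros. There are linear functionals $E_\epsilon$ on
$\B_d$, depending continuously on $\epsilon\in\R$, such that $E_0=\av_{P_0}$,
$E_\epsilon(1)=1$, and
\[
E_\epsilon(g_ih)=0,\qquad E_\epsilon((\ell_r-\epsilon)h)=0
\qquad(1\le i\le r,\ h\in\B_{r-2}).
\]
\end{lem}

\begin{proof}
We construct a linear map $\Phi:\B_d\to\R[t_0,\dots,t_r]$ that does not
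increase degree and satisfies
\begin{equation}\label{eq:Phi}
\Phi(f)(0)=\av_{P_0}(f),\qquad
\Phi(\ell_ah)=t_a\Phi(h)\quad(h\in\B_{d-1}).
\end{equation}
Start with $\Phi(1)=1$. Suppose that $\Phi$ is defined on $\B_j$, $j<d$, and
has these properties with $j$ in place of $d$. For $f,h_a\in\B_j$, put
\[
\Phi\Bigl(f+\sum_a\ell_ah_a\Bigr)=\Phi(f)+\sum_at_a\Phi(h_a).
\]
To see that this is well defined, suppose that $f+\sum_a\ell_ah_a=0$. By
Lemma~\ref{lem:syz}, $h_a=h_a'+\sum_b\ell_b\omega_{ab}$ with
$h'_a,\omega_{ab}\in\B_{j-1}$ and $\omega$ antisymmetric. Then
$\sum_a\ell_ah'_a=-f$, and
\[
\sum_at_a\Phi(h_a)=\sum_at_a\Phi(h'_a)+\sum_{a,b}t_at_b\Phi(\omega_{ab})
=\Phi\Bigl(\sum_a\ell_ah'_a\Bigr)=-\Phi(f).
\]
On a complement of $\B_j+\sum_a\ell_a\B_j$ in $\B_{j+1}$, let $\Phi(f)$ be the
constant $\av_{P_0}(f)$. Since the $\ell_a$ vanish on $P_0$, all the required
properties hold on $\B_{j+1}$.

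Now let $E_\epsilon(f)$ be the constant term of the Laurent polynomial in
$\tau$ obtained from $\Phi(f)$ by substituting
\[
t_0=\tau,\qquad t_i=\epsilon\tau^{i-r}\quad(1\le i\le r).
\]
Then $E_\epsilon(1)=1$ and $E_0(f)=\Phi(f)(0)$. The substitution annihilates
$t_r-\epsilon$, and $t_i-t_0t_{i-1}$ for $i\ge2$. For $h\in\B_{r-2}$, it sends
$t_1\Phi(h)$ to a Laurent polynomial with exponents at most $(1-r)+(r-2)=-1$.
The remaining claims follow from \eqref{eq:Phi}.
\end{proof}

\subsection{Equations identified by a scheme}

The next lemma confines the contribution of the blocks to sets from a fixed
family that miss the feasible points.

\begin{lem}[Exceptional sets]\label{lem:sets}
For every scheme $\Sigma$ of finite weight there is a family $\mathcal S$ of at
most $\sigma(\Sigma)$ subsets of $\{0,1\}^n$ with the following property. For
every instance $G$, each $\ell\in N_\Sigma(G)$ agrees with an element of $G\M$
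outside $\bigcup\{S\in\mathcal S:S\cap P=\emptyset\}$.
\end{lem}

\begin{proof}
A block of order one contributes its support to $\mathcal S$. A block $C$ of
order $\kappa\ge2$ and height $h$ contributes, with $\Lambda=2\kappa^2h$, the
at most $\Lambda^{\kappa+1}$ sets
\begin{equation}\label{eq:mod}
\{x:\widehat C(x)\zeta\not\equiv0\pmod\pi\},\qquad
\pi\in\{2,\dots,\Lambda\},\quad\zeta\in(\mathbb Z/\pi\mathbb Z)^\kappa .
\end{equation}

Fix $G$, and put $Z_C=\bigcap_{x\in P}\ker C(x)=\ker\av_P(C)$. Let $W$ be
spanned by $G\M$ and the coordinates of the maps $x\mapsto C(x)\zeta$, for
$C\in\mathcal C$ and $\zeta\in Z_C$. We claim that $\ell\in W$. Otherwise, some
$D\in\B^*$ has $D(W)=0$ and $D(\ell)=1$. The functional $\av_P$ is feasible and
vanishes on $W$ and $\ell$. After subtracting a multiple of it, we may assume
that $D(1)=0$. The symmetric matrix $D(C)$ annihilates $Z_C$, and $\av_P(C)$ is
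positive definite on $Z_C^\perp$. So $\av_P+\epsilon D\in R_\Sigma(G)$ for
small $\epsilon>0$, which contradicts $\ell\in N_\Sigma(G)$.

It remains to show that if $C(x)Z_C\ne\{0\}$, then $x$ lies in a member of
$\mathcal S$ disjoint from $P$. For order one, the support of $C$ is such a
set. For $\kappa\ge2$, Cramer's rule gives an integer basis of $Z_C$ with
entries of absolute value at most $(\kappa-1)!\,2^{(\kappa-1)h}$. For some
basis vector $\zeta$, the vector $\widehat C(x)\zeta$ has a nonzero entry, of
absolute value at most $\kappa!\,2^{\kappa h}<2^\Lambda$. Since
$\operatorname{lcm}(1,\dots,\Lambda)\ge2^\Lambda$ for $\Lambda\ge7$
\cite{Nair}, some $\pi\le\Lambda$ does not divide this entry. The corresponding
set \eqref{eq:mod} contains $x$ and misses $P$.
\end{proof}

\subsection{Rectangles and ranks}

A \emph{rectangle} is a product of two sets. We use the main lemma of
\cite{Raz92} in the following form. There are constants $\theta,\delta\in(0,1)$
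such that, for all large multiples $m$ of $4$ and all rectangles $R$,
\begin{equation}\label{eq:raz}
\nu_1(R)\ge\theta\nu_0(R)-2^{-\delta m},
\end{equation}
where $\nu_i$ is uniform on the pairs of $(m/4)$-subsets of $[m-1]$ with
intersection of size $i$.

Regard these pairs as pairs in $\{0,1\}^m$, at Hamming distance
$\Delta=m/2-2i$. Automorphisms of the cube preserve rectangles and act
transitively on the pairs at a given distance. By averaging over them,
\eqref{eq:raz} also holds when $\nu_i$ is uniform on \emph{all} pairs at
distance $m/2-2i$. We use this version below.

For $I\subseteq[p]$, define a distribution $\mu_I$ on pairs $(w,z)$, where
$z=(z_1,\dots,z_p)$. The vector $w\in\{0,1\}^m$ is uniform. Given $w$, the
vectors $z_j\in\{0,1\}^m$ are independent and uniform subject to
\[
\Delta(w,z_j)=d_j,\qquad
d_j=\begin{cases}m/2-2,&j\in I,\\ m/2,&j\notin I.\end{cases}
\]

\begin{lem}[Simultaneous distances]\label{lem:rect}
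Let $m$ be a large multiple of $4$, and let $R$ be a rectangle in $(w,z)$ with
$\mu_I(R)=0$ for some $I$. Then
$\mu_\emptyset(R)\le p(m/\theta)^p2^{-\delta m}$.
\end{lem}

\begin{proof}
Write $R=S\times T$. Take any $I'\subseteq[p]$, with associated distances
$d_i$, and any $j\notin I'$. For each value of $z'=(z_i)_{i\ne j}$, form the
rectangle
\[
R_{z'}=\{w\in S:\Delta(w,z_i)=d_i\ (i\ne j)\}\times\{z_j:z\in T\}.
\]
With $\rho=\prod_{i\ne j}\binom m{d_i}^{-1}$, we have
\[
\mu_{I'}(R)=\rho\sum_{z'}\nu_0(R_{z'}),\qquad
\mu_{I'\cup\{j\}}(R)=\rho\sum_{z'}\nu_1(R_{z'}).
\]
There are $2^{m(p-1)}$ terms, and $\binom m{d_i}\ge2^m/m$ for large $m$. So
\eqref{eq:raz} gives
$\mu_{I'\cup\{j\}}(R)\ge\theta\mu_{I'}(R)-m^p2^{-\delta m}$. Adding the
elements of $I$ one at a time yields
$0=\mu_I(R)\ge\theta^p\mu_\emptyset(R)-pm^p2^{-\delta m}$.
\end{proof}

For $q\ge2$ and $\alpha,\beta\in[q]^p$, let $e(\alpha,\beta)\in\{0,1\}^p$
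indicate the positions where $\alpha$ and $\beta$ agree. For a function $f$ on
$\{0,1\}^p$, let $M_f$ be the matrix with entries $f(e(\alpha,\beta))$. The
following estimate is of the kind used in \cite{PR,dR}. We include its proof.

\begin{lem}[Degree and rank]\label{lem:rank}
We have $\rank M_f\le2^p(q-1)^{\deg f}$. If $\deg f=p$, then
$\rank M_f\ge(q-1)^p$.
\end{lem}

\begin{proof}
Write $f=\sum_Sf_S\prod_{j\in S}u_j$. The matrix of the monomial indexed by $S$
is a Kronecker product, with the identity in positions $j\in S$ and the
all-ones matrix elsewhere. Diagonalizing the all-ones matrix diagonalizes
$M_f$. For each $T\subseteq[p]$, we obtain $(q-1)^{|T|}$ diagonal entries equal
to $\sum_{S\supseteq T}f_Sq^{p-|S|}$. This value is $0$ if $|T|>\deg f$, and is
$f_{[p]}$ if $T=[p]$.
\end{proof}

\subsection{The number of multipliers}

We can now combine these ingredients.

\begin{thm}[Cost of matching $r$ rounds]\label{thm:main}
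There is $c>0$ such that the following holds for all large $n$, all $k\ge2$ and
$2\le r\le cn/\log n$. If a scheme $\Sigma=(\M,\mathcal C)$ matches $r$ rounds
at level $k$, then
\[
\sigma(\Sigma)>2^{cn}\qquad\text{or}\qquad\dim\M\ge(cn/r)^{r-1}.
\]
\end{thm}

\begin{proof}
Assume that $\sigma(\Sigma)\le2^{cn}$, and take $\mathcal S$ from
Lemma~\ref{lem:sets}. Put
\[
p=\lceil(r+1)/\eta\rceil\le2r/\eta,\qquad q=\lfloor n/(2p)\rfloor,\qquad
m=4\lfloor n/8\rfloor .
\]
For large $n$ we have $q-1\ge\eta n/(8r)\ge1$. By Lemma~\ref{lem:spread}, there
are $r$-spread linear forms $\ell_0,\dots,\ell_r$ in $u\in\R^p$. Let
$g_1,\dots,g_r$ be the polynomials \eqref{eq:chain}. They vanish at $u=0$.

\emph{The instances.}
Use binary variables $x_{j,v}$, for $j\in[p]$ and $v\in[q]$, and
$w\in\{0,1\}^m$. The remaining $n-pq-m$ variables do not occur in the
equations, and we set them to zero in all points named below. For
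$\beta\in[q]^p$ and $z=(z_1,\dots,z_p)$, define
\[
u^{\beta,z}_j(x,w)=x_{j,\beta_j}+\tfrac12\bigl(\Delta(w,z_j)-m/2\bigr),
\qquad j\in[p].
\]
These functions are affine in $(x,w)$. Let $G_{\beta,z}$ be spanned by the
functions $g_i(u^{\beta,z})$, and let $P_{\beta,z}$ be its zero set. For
$\alpha\in[q]^p$, define $x^\alpha$ by $x^\alpha_{j,v}=1$ if and only if
$v=\alpha_j$.

\emph{Avoiding the exceptional sets.}
For $S\in\mathcal S$ and $\alpha,\beta\in[q]^p$, consider the rectangle
\[
R_{S,\alpha,\beta}=\{w:(x^\alpha,w)\in S\}\times
\{z:S\cap P_{\beta,z}=\emptyset\}.
\]
Let $I=\{j:\alpha_j=\beta_j\}$. If $(w,z)$ is in the support of $\mu_I$, then
$u^{\beta,z}(x^\alpha,w)=0$, so $(x^\alpha,w)\in P_{\beta,z}$. Hence
$\mu_I(R_{S,\alpha,\beta})=0$. By Lemma~\ref{lem:rect}, the union of all these
rectangles has $\mu_\emptyset$-measure at most
\[
2^{cn}q^{2p}\,p(m/\theta)^p2^{-\delta m}
\le2^{cn+5p\log n-\delta n/3}\le2^{(c+10c/\eta-\delta/3)n}<1,
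\]
provided that $c$ is small. Fix $(w,z)$ in the support of $\mu_\emptyset$ and
outside this union.

For every $\beta$ we have $(0,w)\in P_{\beta,z}$, so $G_{\beta,z}$ is an
instance. It is spanned by a chain, and $\Sigma$ matches $r$ rounds. Therefore
$\ell_r(u^{\beta,z})\in N_\Sigma(G_{\beta,z})$. By the choice of $(w,z)$, no
point $(x^\alpha,w)$ lies in a member of $\mathcal S$ disjoint from
$P_{\beta,z}$. Also, $u^{\beta,z}(x^\alpha,w)=e(\alpha,\beta)$.
Lemma~\ref{lem:sets} thus gives $h_{i,\beta}\in\M$ such that
\begin{equation}\label{eq:ident}
\ell_r(e(\alpha,\beta))=\sum_{i=1}^rg_i(e(\alpha,\beta))\,h_{i,\beta}(x^\alpha,w)
\qquad\text{for all }\alpha,\beta .
\end{equation}
Each matrix $H_i=(h_{i,\beta}(x^\alpha,w))_{\alpha,\beta}$ has rank at most
$\dim\M$.

\emph{Comparing ranks.}
Apply Lemma~\ref{lem:design} on $\{0,1\}^p$ with $d=r$ and $\epsilon=1$. Write
$E_1(f)=\sum_u\psi(u)f(u)$ for a suitable function $\psi$. Then each $\psi g_i$
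is orthogonal to $\B_{r-2}$, while $\sum_u\psi(u)\ell_r(u)=1$. Put
$\phi(u)=(-1)^{u_1+\dots+u_p}\psi(u)$. Multiplication by this sign sends the
Fourier character of a set to that of its complement. Hence, as functions on
$\{0,1\}^p$,
\[
\deg(\phi g_i)\le p-r+1,\qquad\deg(\phi\ell_r)=p .
\]
Multiplying \eqref{eq:ident} by $\phi(e(\alpha,\beta))$ gives
$M_{\phi\ell_r}=\sum_iM_{\phi g_i}\circ H_i$, where $\circ$ is the entrywise
product. Rank is submultiplicative under this product, so
Lemma~\ref{lem:rank} yields
\[
(q-1)^p\le r\,2^p(q-1)^{p-r+1}\dim\M .
\]
Since $r2^p\le2^{(1+4/\eta)(r-1)}$ and $q-1\ge\eta n/(8r)$, the theorem follows
once $c\le\eta\,2^{-4-4/\eta}$.
\end{proof}

Both alternatives are attained up to the value of $c$. The scheme in
Proposition~\ref{prop:rlt} has $\dim\M\le(2en/r)^{r-1}$, and it has $2^{o(n)}$
inequalities when $k+r=o(n)$. This proves \eqref{eq:main}. At the other
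extreme, take $\M=\B_1$, with the $2^n$ point indicators as blocks. Every
feasible functional is then a probability distribution, so it satisfies all
blocks of $\Sigma_k$. By Theorem~\ref{thm:sdp}, this scheme matches all rounds.

\begin{cor}[Matching the terminal face]\label{cor:terminal}
Suppose that a family of schemes matches all rounds at some level $k\ge2$. If
the schemes are linear, then
$|\mathcal C|+\dim\M\ge2^{\Omega(n\log\log n/\log n)}$. If they have polynomial
size, then they contain blocks of order $\Omega(n/\log n)$.
\end{cor}

\begin{proof}
Take $r=\lfloor cn/\log n\rfloor$, so that $(cn/r)^{r-1}\ge(\log n)^{r-1}$.
This gives the first claim. At polynomial size, only the alternative
$\sigma(\Sigma)>2^{cn}$ is possible for large $n$. If $\kappa$ is the largest
order, then $\sigma(\Sigma)\le n^{O(\kappa)}$, which gives the second claim.
\end{proof}

\section{Comparison with RLT for linearly many rounds}\label{sec:rlt}

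The restriction $r\le cn/\log n$ comes from the factor $m^p$ in
Lemma~\ref{lem:rect}. For RLT we can avoid that lemma, by choosing the chain so
that no bound-factor product of low degree vanishes on the feasible set. Call a
subset of the cube \emph{$d$-universal} if every assignment to at most $d$
variables extends to one of its points. The construction uses the closure
argument for expanders that is standard in Sherali--Adams lower bounds
\cite{BGMT}.

\begin{lem}[Spread functions with a universal zero set]\label{lem:univ}
There is $c>0$ such that, for large $n$ and $d=\lfloor cn\rfloor$, there are
$d$-spread rational affine functions $\ell_0,\dots,\ell_d$ on $\{0,1\}^n$ whose
set of common zeros is $d$-universal.
\end{lem}

\begin{proof}
Put $p=\lfloor n/16\rfloor$ and $v=\lfloor\eta p/2\rfloor$. Give each $j\in[p]$
an independent random set $\Gamma(j)$ of $16$ neighbors in $[v]$. Let
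$s\le v/16$. When the neighbors of an $s$-set $S$ are drawn one at a time, each
repeats an earlier one with conditional probability at most $16s/v$. The
probability that some $s$-set has fewer than $14s$ neighbors is thus at most
\[
\binom ps2^{16s}(16s/v)^{2s}\le(2^{24}e\,ps/v^2)^s .
\]
This is at most $3^{-s}$ for $s\le\gamma p$, where $\gamma>0$ depends only on
$\eta$. We may therefore fix the graph so that
\begin{equation}\label{eq:exp}
|\Gamma(S)|\ge14|S|\qquad\text{whenever }|S|\le\gamma p .
\end{equation}
Let $K$ be its $p\times v$ incidence matrix. Choose $c$ so that $d+1\le v$ and
$2d+1\le\gamma p$.

Take $A$ from Lemma~\ref{lem:spread}. The left kernel of $AK$ has dimension at
least $\lfloor\eta p\rfloor-v\ge d+1$. Taking independent rational combinations
of the rows of $A$, we obtain a $d$-spread matrix $A'$ with $d+1$ rows and
$A'K=0$. Divide $16p$ of the variables into $p$ groups, and set
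\[
u_j=x_{j,1}+\dots+x_{j,16}-8,\qquad(\ell_0,\dots,\ell_d)^T=A'u .
\]
The matrix $\widetilde A$ of linear parts contains each column of $A'$ sixteen
times, and its other columns are zero. If a set $T$ of at most $d$ variables
meets the groups in $S$, then
\[
2\widetilde A_T\widetilde A_T^T\preceq32A'_S(A'_S)^T\prec16A'(A')^T
=\widetilde A\widetilde A^T .
\]
So the functions are $d$-spread.

Now fix an assignment to $T$, and complete it arbitrarily on the groups in $S$.
This prescribes integers $u_j\in[-8,8]$ for $j\in S$. It suffices to find
$\xi\in\mathbb Z^v$ such that $K\xi$ has these entries on $S$ and
$\|K\xi\|_\infty\le8$. Indeed, the other groups can then be filled so that
$u=K\xi$, which gives $A'u=0$.

Starting from $S'=S$, add to $S'$, as long as possible, an element with at
least four neighbors in $\Gamma(S')$. After $t\le|S|+1$ additions,
\eqref{eq:exp} gives $14(|S|+t)\le16|S|+12t$, so $t\le|S|$. Thus the process
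stops with $|S'|\le2d$. Prescribe $u_j=0$ on $S'\setminus S$.

By \eqref{eq:exp}, every $S''\subseteq S'$ has at least
$(2\cdot14-16)|S''|=12|S''|$ neighbors adjacent to exactly one of its elements.
Repeatedly remove an element with at least $12$ such neighbors, and reverse the
order of removal. In the resulting order, each $j\in S'$ has at least $12$
neighbors not adjacent to any earlier element.

We assign values in $\{0,\pm1\}$ to the entries of $\xi$ in this order. When
$j$ is reached, its assigned neighbors contribute an integer in $[-4,4]$ to
$(K\xi)_j$. Its other neighbors can contribute any integer in $[-12,12]$, so we
can make $(K\xi)_j=u_j$. Finally, set $\xi=0$ outside $\Gamma(S')$. Each
$j\notin S'$ has at most three neighbors in $\Gamma(S')$, so $|(K\xi)_j|\le3$.
\end{proof}

In the rest of this section, $c$, $n$ and $d$ are as in Lemma~\ref{lem:univ}.

\begin{thm}[Exact RLT degree]\label{thm:rlt}
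For $2\le r\le d$, there are an instance $G$, spanned by $r$ equations, and an
affine function $\ell_r$ that lies in $N_r$ at every level but not in
$N_{\RLT(r-2,d)}(G)$. In particular, the least degree of an RLT relaxation that
matches $r$ rounds at level two is $r+1$.
\end{thm}

\begin{proof}
Let $G$ be spanned by the chain of the functions $\ell_0,\dots,\ell_r$ from
Lemma~\ref{lem:univ}. Take $E_\epsilon$ from Lemma~\ref{lem:design}, and extend
it linearly to $\B$. Since $P_0$ is $d$-universal, $E_0=\av_{P_0}$ is positive
on every bound-factor product of degree at most $d$. By continuity, so is
$E_\epsilon$ for some rational $\epsilon>0$. This functional is feasible for
$\RLT(r-2,d)$, and $E_\epsilon(\ell_r)=\epsilon\ne0$. Hence degree $r$ does not
suffice. Degree $r+1$ suffices by Proposition~\ref{prop:rlt}.
\end{proof}

On this instance, raising the level does not save a round. If $k+r-2\le d$,
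then $\RLT(r-2,d)$ matches $r-1$ rounds at level $k$, so
$\ell_r\in N_r\setminus N_{r-1}$. Thus $\Omega(n)$ rounds can be necessary even
at level $\Omega(n)$.

The construction also applies to infeasible systems. Polynomial calculus
derives equations by taking linear combinations and multiplying by variables,
and it refutes a system by deriving $1=0$. A Sherali--Adams refutation writes
$-1$, on the cube, as a sum of polynomial multiples of the equations and
nonnegative multiples of bound-factor products. In each case the degree is the
largest degree of a line or summand.

\begin{cor}[Optimal degree separation]\label{cor:pc}
For all large $n$, some system of $O(n)$ rational quadratic equations in $n$
binary variables has a polynomial calculus refutation of degree two, but
requires Sherali--Adams degree at least $\lfloor cn\rfloor$.
\end{cor}

\begin{proof}
Take $r=d$ in the preceding proof, and add the equation $\ell_r-\epsilon=0$.
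The identities $\ell_i=g_i+\ell_0\ell_{i-1}$ derive $\ell_r=0$ in degree two,
and then $\epsilon=0$. In a Sherali--Adams refutation of degree less than $d$,
all multipliers would lie in $\B_{r-2}$. Applying $E_\epsilon$ would give
$-1\ge0$.
\end{proof}

The order of growth is optimal, since degree $n+2$ refutes every infeasible
quadratic system. The improvement over \cite{Ber,BCIP} concerns the degree. Our
equations are dense and are obtained by a probabilistic argument, and we make
no claim about the encoding length of $\epsilon$.

\section{Conclusion}

The rounds of polyhedral face identification cannot be compressed into a small
LP whose multipliers and inequalities are fixed in advance. For up to
$cn/\log n$ rounds, the monomial multipliers of RLT are optimal up to a
constant factor per round, unless exponentially many inequalities are used.
Semidefinite constraints do compress the whole iteration to polynomial size,
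but only with blocks of nearly linear order.

Two logarithmic gaps remain. We do not know whether Theorem~\ref{thm:main}
extends to $cn$ rounds, as it does for RLT, or whether a scheme of polynomial
size needs blocks of order $\Omega(n)$.

\end{document}
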